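# The Price of Stationarity in Sparse High Dimensional Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of fitting a sparse vector autoregression (VAR) with $N$ variables to $T$ observations so that the fitted model is accurate, has the correct zeros and is stationary. The data are Gaussian, each equation has a bounded number of coefficients that are bounded away from zero, and the dependence of each series decays geometrically. Once $T\gtrsim\log N$, the three requirements can be met together, and any two can be met in polynomial time. We prove that, unless NP = RP, no polynomial-time estimator meets all three when $T\le N^{1/4-\epsilon}$. This holds even if the estimator is given the true support and only needs an error of order $1/\log N$. We also locate the sample size at which the standard estimators become stationary. The oracle least squares estimator is stationary with high probability when $T\gtrsim\sqrt N\log N$. When $T\le N^{1/2-\epsilon}$, there is a VAR with spectral radius zero for which every estimator with the oracle property is explosive.

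**Keywords:** sparse vector autoregression; stationarity; support recovery; computational lower bound.

## 1 Introduction

Sparsity makes it possible to estimate a VAR with many more variables than observations. Basu and Michailidis (2015), Kock and Callot (2015) and Han, Lu and Liu (2015) obtained error bounds and selection guarantees for convex estimators in this setting. Long-horizon forecasts and impulse responses also require the fitted model to be stationary. In low dimension, the Yule–Walker estimator has this property automatically (Whittle, 1963). Sparse estimators do not, as Basu, Li and Michailidis (2019) point out.

Several studies have sought sparsity and stationarity together. He, She and Wu (2013) constrained the spectral norm of the transition matrix, which excludes many stationary models. Heaps, Jermyn, Wang and Wilkinson (2026) built both properties into a prior. Reale et al. (2026) check stationarity after the fit, because imposing it would couple the equations. Our starting point is Poignard and Asai (2021). They proposed to penalize the precision matrix of the current and lagged variables, with the aim of obtaining consistency, support recovery and stationarity from a single program.

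We ask whether any efficient method can reach this aim in high dimension. More precisely, given $T$ observations of a sparse stationary VAR, can one compute a stationary VAR that has the true support and is close to the true coefficients? We study a class in which estimation and selection are easy and the true roots are far from the unit circle.

Our contributions are as follows. First, the answer is negative. Unless NP = RP, no polynomial-time estimator succeeds with $T\le N^{1/4-\epsilon}$, although $T\asymp\log N$ observations suffice with unlimited computation. Second, we show that estimators with the oracle property need $T=N^{1/2+o(1)}$ observations to be stationary throughout the class, and that this number is enough for the oracle itself. This result uses no complexity assumption. The usual perturbation argument requires $T\gtrsim N\log N$. Finally, a semidefinite program gives stationarity at the usual rate for $T\gtrsim\log N$ if exact zeros are given up.

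Blondel and Tsitsiklis (1997) proved that it is NP-hard to find a stable matrix in a given family of matrices. This does not settle the statistical problem, because the data come from a stable member of the family and carry information about it. Indeed, our second result shows that enough data remove the difficulty. A reduction must therefore simulate the process without knowing the matrix that generates it. Computational lower bounds in statistics usually rest on average-case conjectures, as in Ma and Wu (2015). Zhang, Wainwright and Jordan (2014) used a worst-case assumption for sparse regression, with an ill-conditioned fixed design. Here the design is generated by the model and its sparse eigenvalues are bounded above and below.

The proofs borrow three ideas. The dynamics of an aggregate of autoregressions depend on the cross-sectional moments of their coefficients (Granger, 1980). A computation can be randomized so that a few of its bits, or weak noisy readings of all of them, reveal nothing about its input (Ishai, Sahai and Wagner, 2003; Duc, Dziembowski and Faust, 2014). Binary observations can be converted into Gaussian ones and then split into independent copies (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018).

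Section 2 describes the model. Section 3 states the results. Section 4 introduces and illustrates the networks behind the lower bounds. Intermediary results and proofs are in Sections 5 and 6.

**Notations.** For a matrix $M$, we write $\|M\|_s$, $\|M\|_F$ and $\|M\|_{\max}$ for the spectral, Frobenius and coordinate-wise maximum norms. The largest $\ell_1$ and $\ell_2$ norms of a row are $\|M\|_\infty$ and $\|M\|_{2,\infty}$. The set of non-zero positions is $\mathrm{supp}(M)$, and $e_i$ is the $i$th coordinate vector. We set $\lambda_T=\sqrt{\log N/T}$ and $\mathrm{sgn}(0)=1$. The letter $C$ denotes positive constants that do not depend on $N$ or $T$ and may change from line to line.

## 2 High Dimensional VAR

Let $(\boldsymbol Y_t)$ be the stationary solution of
$$
\boldsymbol Y_t=A_1\boldsymbol Y_{t-1}+\cdots+A_p\boldsymbol Y_{t-p}+\boldsymbol u_t,\qquad \boldsymbol u_t\ \text{i.i.d.}\ \mathcal N(0,\Sigma_u), \tag{1}
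$$
where $\boldsymbol Y_t\in\mathbb R^N$ and $p$ is fixed. Put $A=(A_p,\ldots,A_1)$, $\boldsymbol Z_t=(\boldsymbol Y_{t-p}^\top,\ldots,\boldsymbol Y_{t-1}^\top)^\top$ and $\boldsymbol X_t=(\boldsymbol Z_t^\top,\boldsymbol Y_t^\top)^\top$. We observe $\boldsymbol X_1,\ldots,\boldsymbol X_T$, and write $\Sigma_x=\mathrm{Var}(\boldsymbol X_t)$ and $\widehat S=T^{-1}\sum_t\boldsymbol X_t\boldsymbol X_t^\top$. Block indices 1 and 2 refer to $\boldsymbol Z_t$ and $\boldsymbol Y_t$.

For any coefficient matrix $M=(M_p,\ldots,M_1)$, let $M(z)=\sum_\ell M_\ell z^\ell$, and let $\rho(M)$ be the spectral radius of its companion matrix. We call $M$ stationary if $\rho(M)<1$. The impulse responses of (1) are defined by
$$
\Psi(z)=(I-A(z))^{-1}=\sum_{k\ge0}\Psi_kz^k .
$$

The precision matrix $\Theta=\Sigma_x^{-1}$ determines the coefficients through $A=-\Theta_{22}^{-1}\Theta_{21}$. Poignard and Asai (2021, Section 2) argue that a positive definite estimate of $\Theta$ gives stationary coefficients. This is true when its inverse is block Toeplitz (Whittle, 1963), but their programs do not impose that constraint. Positive definiteness alone is not enough: with $N=p=1$, the positive definite matrix $\Theta=\left(\begin{smallmatrix}5&-2\\-2&1\end{smallmatrix}\right)$ gives $A=2$. We add the Toeplitz constraint in Proposition 3.2.

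## 3 Sparse and stationary inference

### 3.1 Framework

Fix an integer $r_0$ and constants $\beta>0$, $\kappa\ge1$ and $\theta\in(0,1)$.

**Assumption 1.** *Each row and each column of $A$ has at most $r_0$ non-zero entries. Their moduli lie in $[\beta,\kappa]$.*

**Assumption 2.** *The eigenvalues of $\Sigma_u$ lie in $[1/\kappa,\kappa]$, and $\|\Psi_k\|_{2,\infty}\le\kappa\theta^k$ for all $k\ge0$.*

We denote this class by $\mathcal P_N=\mathcal P_N(r_0,\beta,\kappa,\theta)$. Estimators may use the four constants.

Assumption 2 says that the functional dependence measure of each series decays geometrically. Coordinate-wise conditions of this type are standard: see Chen, Xu and Wu (2013). The assumption implies $\rho(A)\le\theta$ and bounds the variance of each series. It allows $\lambda_{\max}(\Sigma_x)$ to grow with $N$, as it does when the series share a common factor.

The oracle estimator $\widehat A^{\mathcal O}$ is least squares, equation by equation, on the true support. A *polynomial-time estimator* is a randomized algorithm that reads the data to polynomially many binary digits and returns a rational matrix in time polynomial in $N$ and $T$. The hypothesis NP ≠ RP states that satisfiability cannot be decided in randomized polynomial time.

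### 3.2 Error bounds

We first record what can be done with a logarithmic sample size.

**Proposition 3.1.** *Under Assumptions 1 and 2, let $T\ge C\log N$.*

*(i) There is a polynomial-time estimator $\widetilde A$ such that, with probability at least $1-C/N$,*
$$
\widetilde A=\widehat A^{\mathcal O},\qquad \mathrm{supp}(\widetilde A)=\mathrm{supp}(A),\qquad \|\widetilde A-A\|_{2,\infty}\le C\lambda_T .
$$

*(ii) Without a limit on computation, there is an estimator that is always stationary and satisfies the last two conclusions with the same probability.*

Part (i) is standard, and part (ii) follows from it by a search. Stationarity can also be obtained by convex programming. Put $\widetilde B=(-\widetilde A,I_N)$, $c_0=(1+pr_0\kappa)^{-2}$ and $K_0=2\kappa^2/(1-\theta^2)$. Consider the following program over symmetric block Toeplitz matrices $\Sigma$:
$$
\min_\Sigma\ \max_{i\le N}\,(\widetilde B\Sigma\widetilde B^\top)_{ii}\quad\text{subject to}\quad \Sigma\succeq\mathrm{diag}(0,I_N),\quad\Sigma\succeq c_0I,\quad\max_j\Sigma_{jj}\le K_0 . \tag{2}
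$$
Let $\widehat\Theta$ be the inverse of a feasible point whose objective is within $\lambda_T^2$ of the minimum. Set $\widehat A^{\mathrm{tp}}=-\widehat\Theta_{22}^{-1}\widehat\Theta_{21}$.

**Proposition 3.2.** *The estimator $\widehat A^{\mathrm{tp}}$ runs in polynomial time and is always stationary. Under the conditions of Proposition 3.1, $\|\widehat A^{\mathrm{tp}}-A\|_{2,\infty}\le C\lambda_T$ with probability at least $1-C/N$.*

**Remark.** (i) Program (2) is an equation-wise version of the stabilizing projection of Jongeneel, Sutter and Kuhn (2023). The underlying change of variables was used in system identification by Lacy and Bernstein (2003).

(ii) Any two of accuracy, support recovery and stationarity are thus available in polynomial time. The three pairs are achieved by $\widetilde A$, by $\widehat A^{\mathrm{tp}}$, and by a small multiple of $\widetilde A$.

### 3.3 Support recovery with stationarity

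We now require all three properties. The natural candidates are the estimators that agree with the oracle.

**Theorem 3.3.** *(i) Under Assumptions 1 and 2, fix $\theta'\in(\theta,1)$ and let $T\ge C\sqrt N\log N$. With probability at least $1-C/N$, we have $\rho(\widehat A^{\mathcal O})<\theta'$, and the impulse responses of $\widehat A^{\mathcal O}$ satisfy*
$$
\|\widehat\Psi_k-\Psi_k\|_{2,\infty}\le C\Big(\sqrt{\frac{\log N}{T}}+\frac{\sqrt N\log N}{T}\Big)\theta'^{\,k}\qquad\text{for all }k\ge0 .
$$

*(ii) For every $\epsilon\in(0,1/2)$ and $\theta\in(0,1)$, there are $r_0,\beta,\kappa$ and, for all large $N$, a model in $\mathcal P_N$ with $\Sigma_u=I_N$ and $\rho(A)=0$ that has the following property. Let $T/\log N\to\infty$ and $T\le N^{1/2-\epsilon}$. If an estimator satisfies*
$$
\mathbb P\big(\mathrm{supp}(\widehat A)=\mathrm{supp}(A)\big)\to1\qquad\text{and}\qquad\|\widehat A-\widehat A^{\mathcal O}\|_{\max}=o_p(T^{-1/2}),
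$$
*then $\mathbb P(\rho(\widehat A)>2)\to1$.*

**Remark.** (i) The usual argument gives stationarity when $\lambda_T\sup_{|z|\le1}\|\Psi(z)\|_s$ is small. It works with $T\gtrsim\log N$ if that supremum is bounded. Under Assumption 2 the supremum can be almost as large as $\sqrt N$. Part (i) gains a factor $\sqrt N$ in the sample size because the first-order errors of different equations cancel.

(ii) The failure in part (ii) comes from the second-order terms, which add up. It is caused by the variance of the estimates. The proof applies to any estimator that recovers the support, is consistent in $\|\cdot\|_{\max}$, and has non-degenerate Gaussian limits at rate $\sqrt T$ for every set of four non-zero coefficients. Bias correction therefore does not help.

One could still hope to adjust the non-zero coefficients until the model becomes stationary. By Proposition 3.1(ii), an adjustment of size $C\lambda_T$ exists. Our main result shows that it cannot be found efficiently.

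**Theorem 3.4.** *For every $\epsilon\in(0,1/4)$ and $\theta\in(0,1)$, there are constants $r_0,\beta,\kappa$ and $c>0$ with the following property. Let $T=\lfloor N^{1/4-\epsilon}\rfloor$. Suppose that, for all large $N$ and all models in $\mathcal P_N$ with $\Sigma_u=I_N$, some polynomial-time estimator satisfies*
$$
\mathbb P\Big(\mathrm{supp}(\widehat A)\subseteq\mathrm{supp}(A),\quad\|\widehat A-A\|_{\max}\le\frac{c}{\log N},\quad\rho(\widehat A)\le2\Big)\ge\frac12 . \tag{3}
$$
*Then* NP = RP. *This remains true if the estimator is given $\mathrm{supp}(A)$.*

**Remark.** (i) The theorem covers smaller samples, since observations can be discarded. It also covers structural VARs, since (1) with $\Sigma_u=I_N$ is a structural form whose contemporaneous matrix is the identity.

(ii) The requirements in (3) are weak. The error may be polynomially larger than $\lambda_T$, and the fitted model may even be explosive, with spectral radius up to 2. The same proof works with any constant in place of 2.

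(iii) No restriction is placed on the method. A constrained likelihood, a penalized precision matrix or a posterior sampler that always returns a stationary model must, somewhere in $\mathcal P_N$, select false coefficients, be inaccurate, or exceed polynomial time.

(iv) Both lower bounds are worst-case statements, and $r_0$ is a large constant when $\epsilon$ is small. They do not contradict the error bounds of Poignard and Asai (2021), which assume $T>N$. We do not determine whether (3) is attainable in polynomial time for $T$ between $N^{1/4}$ and $N^{1/2}$.

## 4 An illustration of the loss of stationarity

### 4.1 Networks with one feedback loop

We identify a square matrix $W$ with a weighted directed graph in which the arc $j\to i$ has weight $W_{ij}$. The $(i,j)$ entry of the resolvent $(I-zW)^{-1}$ is the sum, over walks from $j$ to $i$, of the weight of the walk times $z^{\text{length}}$. Both lower bounds use the following objects.

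A *cell* consists of a main node $i$ and two auxiliary nodes $i',i''$. The arcs $i\to i'$ and $i\to i''$ have weight $1$, the arc $i'\to i$ has weight $1+\xi$, and the arc $i''\to i$ has weight $-1$. All other arcs attach to the main node. For any weights on the four arcs, the *parameter* of the cell is
$$
\xi=W_{ii'}W_{i'i}+W_{ii''}W_{i''i}.
$$
Passing through the cell multiplies the generating function of a path by $(1-\xi z^2)^{-1}$. The parameter can be tiny while all four weights stay away from zero.

A *module* is a graph whose only cycles are those of disjoint cells. It has an input node with no incoming arc and an output node with no outgoing arc. Its *transfer function* $t(z)$ is the (output, input) entry of its resolvent.

A *network* has integer parameters $b\ge4$ and $L\ge1$, a root $o$, and $m=b^L$ modules. A complete $b$-ary tree with weights $1$ leads from the root to the $m$ inputs. A second one, with weights $b^{-1/2}$, leads from the $m$ outputs back to the root. The walks that leave the root and return to it for the first time have generating function
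$$
h(z)=z^{2L}m^{-1/2}\sum_{\nu=1}^m t_\nu(z). \tag{4}
$$
If all cell parameters lie in $[-1,1]$, the Schur complement at the root gives
$$
\det(I-zW)=(1-h(z))\prod_{\text{cells}}(1-\xi z^2),\qquad|z|<1. \tag{5}
$$
Identity (5) also holds for any other weights $\widehat W$ on the same graph, with their own first-return function $\widehat h$ and parameters $\widehat\xi$.

The VAR attached to a network has $A_1=(\theta/2)W$, $A_2=\cdots=A_p=0$ and $\Sigma_u=I$. For an estimate on the same support, we put $\widehat W=(2/\theta)\widehat A_1$ and $R=4/\theta$. Then $\rho(\widehat A)\le2$ is equivalent to $\rho(\widehat W)\le R$.

### 4.2 The exponents 1/2 and 1/4

The *basic module* has two paths of length two from input to output. One passes through a cell and has weights $1,1$. The other passes through an ordinary node and has weights $1,-1$. For a network of basic modules,
$$
h(z)=z^{2L+2}\sqrt m\,\sum_{j\ge1}z^{2j}\Big(\frac1m\sum_{\nu}\xi_\nu^j\Big).
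$$

The rest of this subsection is informal. When $b$ is large, the factor $z^{2L}$ costs only a small power of $m$. The loop then multiplies each cross-sectional moment of the $\xi_\nu$ by nearly $\sqrt N$. If the true parameters are zero and their estimates have size $T^{-1/2}$, the second moment produces a gain of about $\sqrt N/T$. This explains Theorem 3.3(ii).

When $T\ll N^{1/4}$, the loop is sensitive even to the fourth moment of parameters of size $\eta\ll T^{-1/2}$, which are too small to estimate one by one. Prescribing the second and fourth moments forces most of them to be close to $\pm\eta$. Cells placed in series then impose a quadratic condition on the signs. Finding such signs is NP-hard, and the data can be arranged to give no help.

## 5 Technical appendix

### 5.1 Concentration inequalities

The first two lemmas are standard. For the second, see Pinelis (1994).

**Lemma 5.1.** *Under Assumptions 1 and 2, $\|\Sigma_x\|_{\max}\le\lambda_{\max}(\Sigma_u)K_0/2$ and $\Sigma_x\succeq\lambda_{\min}(\Sigma_u)c_0I$. If $T\ge C\log N$, the event $\mathcal E=\{\|\widehat S-\Sigma_x\|_{\max}\le C\lambda_T\}$ has probability at least $1-C/N$.*

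*Proof.* The first bound follows from the moving average representation. Since $\|A_\ell\|_s\le r_0\kappa$, we have $\Psi(z)\Sigma_u\Psi(z)^*\succeq\lambda_{\min}(\Sigma_u)c_0I$ on the unit circle. This gives the second bound.

For $v=e_i\pm e_j$, the Gaussian series $v^\top\boldsymbol X_t$ has a bounded spectral density by Assumption 2. The covariance matrix of $T$ consecutive values therefore has bounded spectral norm. The Hanson–Wright inequality gives
$$
\mathbb P\big(|v^\top(\widehat S-\Sigma_x)v|>x\big)\le2\exp\big(-T\min(x,x^2)/C\big).
$$
Polarization and a union bound complete the proof. □

**Lemma 5.2.** *Let the $g_t$ be standard Gaussian vectors, each independent of the past, and let the matrices $V_t$ be determined by the past. Then*
$$
\mathbb P\Big(\Big\|\sum_{t\le T}V_tg_t\Big\|_2\ge x,\ \sum_{t\le T}\|V_t\|_F^2\le v\Big)\le2e^{-x^2/(2v)} .
$$

*Proof.* Realize the $g_t$ as increments of a Brownian motion. The sum is then the terminal value of a continuous local martingale $M$ whose scalar quadratic variation $\langle M\rangle$ ends at $\sum_t\|V_t\|_F^2$. The Hessian of $f(y)=\cosh(a\|y\|_2)$ is at most $a^2f(y)I$. By Itô's formula, $f(M)\exp(-a^2\langle M\rangle/2)$ is a supermartingale. Apply Markov's inequality with $a=x/v$. □

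### 5.2 Intermediary results

The next lemma puts a network in the class $\mathcal P_N$. The one after it extracts constraints from a bound on the spectral radius.

**Lemma 5.3.** *Consider a network whose cell parameters lie in $[-1,1]$. Suppose that, for $|z|\le1/2$, the resolvent of each module has $\|\cdot\|_{2,\infty}$ norm at most $K$, and that $\sqrt m\,|t_\nu(z)|\le1$ for all $\nu$. Then $\|W^k\|_{2,\infty}\le C2^k$ for all $k$, where $C$ depends only on $K$. Hence the attached VAR satisfies Assumption 2.*

*Proof.* Let $|z|\le1/2$. By (4), $|h(z)|\le1/4$, so the resolvent exists by (5). Its rows satisfy $r_i=e_i^\top+z\sum_jW_{ij}r_j$.

Every non-root node of the outgoing tree, including each input, has $\|r_i\|_2\le a:=2+\|r_o\|_2/2$. Every node of a module has $\|r_i\|_2\le K(1+a)$. The output row of module $\nu$ equals $t_\nu$ times its input row, plus a vector $f_\nu$ that is supported in the module and has norm at most $K$.

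Take a node $i$ of the incoming tree at distance $k$ from the outputs. The tree nodes feeding it contribute at most $\sum_j2^{-j}=2$ to $\|r_i\|_2$. The $b^k$ vectors $f_\nu$ have disjoint supports and coefficients of modulus at most $b^{-k/2}$, so they contribute at most $K$. The input rows contribute at most $b^{k/2}a\max_\nu|t_\nu|\le a$. Thus $\|r_i\|_2\le2+K+a$.

Taking $i=o$ gives $\|r_o\|_2\le2K+8$. All rows are therefore bounded in terms of $K$. Cauchy's estimate on $|z|=1/2$ gives the result. □

**Lemma 5.4.** *Let $\widehat W$ be any weights on a network, with all $|\widehat\xi|\le1$. Write $\widehat h(z)=\sum_j\widehat h_jz^j$ and $H=\sup_{|z|\le1/2}|\widehat h(z)|$. If $\rho(\widehat W)\le R$, then*
$$
|\widehat h_j|\le2R^{4L}\log(1+H)\qquad\text{for all }j<4L .
$$

*Proof.* By (5), $1-\widehat h$ has no zero in the disc $|z|<1/R$. On this disc, $F=\log(1-\widehat h)$ is analytic, with $F(0)=0$ and $\mathrm{Re}\,F\le\log(1+H)$. Carathéodory's inequality bounds its Taylor coefficients by $|F_j|\le2R^j\log(1+H)$. Since $\widehat h$ vanishes to order at least $2L$ at zero, $F_j=-\widehat h_j$ for $j<4L$. □

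The last lemma provides a hard sign problem whose solutions reveal nothing through a few coordinates. For a bipartite multigraph with $n$ vertices on each side, edge set $E$ and edge signs $J_e=\pm1$, define
$$
\mathrm{val}(x,y)=\frac1{|E|}\sum_{e=(u,v)\in E}J_ex_uy_v,\qquad x,y\in\{\pm1\}^n .
$$
We use the PCP theorem (Arora et al., 1998) in the form given by Feige (1998, Section 2.1). Consider formulas with three literals per clause and five occurrences per variable. There is $g_0>0$ such that it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least a fraction $g_0$ of the clauses. We call the latter *far from satisfiable*.

**Lemma 5.5.** *For each integer $k\ge1$, there are constants $D$ and $g\in(0,1]$ with the following property. From such a formula, one can compute in polynomial time a signed bipartite multigraph of degree at most $D$ and a rational $\gamma\in[-1,1]$. The graph consists of two identical halves and some isolated vertices, and $n$ is a power of two. Moreover:*

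*(i) If the formula is far from satisfiable, then $\mathrm{val}(x,y)\ge\gamma+g$ for all $x,y$.*

*(ii) If it is satisfiable, there is a random pair $(x,y)$ that always has $\mathrm{val}(x,y)=\gamma$ and takes opposite values on the two halves. Any $k$ of its coordinates can be sampled jointly in polynomial time from the formula alone.*

*Proof.* **Encoding.** Work first over $\mathbb F_2$. Replace each variable by the sum of $4k$ bits, called its shares. A clause says that a product of three affine functions vanishes. After expansion it reads $\mu_1+\cdots+\mu_r=0$, where each $\mu_j$ is a constant or a product of at most three shares. The number $r$ is bounded in terms of $k$, and we add zero terms if necessary so that $r>k$.

For each clause, introduce a mask bit $\omega_{jj'}=\omega_{j'j}$ for each pair $j\ne j'$, and impose the *local equations*
$$
\mu_j+\sum_{j'\ne j}\omega_{jj'}=0,\qquad j=1,\ldots,r. \tag{6}
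$$
They can be solved for the masks exactly when the clause holds. Indeed, the incidence matrix of a connected graph over $\mathbb F_2$ maps onto the vectors with zero sum.

Check each local equation by its own circuit of bounded size, made of AND and NOT gates, with one new bit per gate. Now regard bits as integers. Give a gate $w=aa'$ the penalty $aa'-2w(a+a')+3w$ (Rosenberg, 1975). Give a gate $w=1-a$ the penalty $(a+w-1)^2$, and give the output $w$ the penalty $1-w$. The total penalty of a clause is a non-negative quadratic polynomial. It vanishes exactly when all gates are correct and (6) holds.

Write each bit as $(1-x_i)/2$ with $x_i=\pm1$. Drop the constant term, and multiply the linear terms by a new sign $x_0$ belonging to the clause. After scaling, we obtain a form $x^\top\mathsf Jx$, where $\mathsf J$ is a symmetric integer matrix of bounded size with bounded entries. Subtracting a multiple of the identity makes $\mathsf J$ negative definite without changing the minimizing sign vectors.

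The minimizers with $x_0=1$ are the assignments with zero penalty. The other minimizers are their negatives. Flipping all $4k$ shares does not change a variable, so every minimizer satisfies the clause.

For every clause, join the left vertex $u$ to the right vertex $v$ by $|\mathsf J_{uv}|$ edges carrying the sign of $\mathsf J_{uv}$. The degrees are bounded, and $|E|$ is at most a constant times the number of clauses. Let $|E|\gamma$ be the sum of the minima of the clause forms.

**Proof of point (i).** Negative definiteness gives $x^\top\mathsf Jy\ge(x^\top\mathsf Jx+y^\top\mathsf Jy)/2$. Each of $x$ and $y$ violates at least a fraction $g_0$ of the clauses. The form of a violated clause exceeds its minimum by at least one. This gives a constant gap $g$.

**Proof of point (ii).** Fix a satisfying assignment. Draw the shares uniformly subject to their sums, and then the masks uniformly subject to (6). Compute the gate bits, set every $x_0=1$, and put $y=x$. Then $\mathrm{val}(x,y)=\gamma$.

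Each coordinate is a constant, a share, or a function of the shares and masks in one local equation. Thus $k$ coordinates involve at most $k$ local equations and at most $3k$ shares. These shares are independent and uniform, because $3k<4k$.

Within a clause, the equations involved form a proper subset $U$ of $\{1,\ldots,r\}$. Any solution of the equations in $U$ extends to a solution of (6), because the complete graph on the remaining indices is connected and the remaining parities sum to zero. Given all the shares, the masks occurring in these equations are therefore uniform on the solutions of these equations alone. They can be sampled by linear algebra, without the satisfying assignment.

Finally, take two copies of the graph and put $(-x,-y)$ on the second. Add isolated vertices with value $1$ until $n$ is a power of two. Both points are preserved. □

## 6 Proofs

Let $a_i^\top$ be the $i$th row of $A$ and $S_i$ its support. Write $\Gamma=\Sigma_{x,11}$ and $\widehat\Gamma=\widehat S_{11}$.

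*Proof of Proposition 3.1.* Work on $\mathcal E$. As in Han, Lu and Liu (2015), minimize $\|a\|_1$ subject to $\|\widehat\Gamma a-\widehat S_{12}e_i\|_{\max}\le C_1\lambda_T$. For $C_1$ large, $a_i$ is feasible. The error $v$ of the minimizer then satisfies $\|v\|_1\le2r_0\kappa$ and $\|v\|_1\le2\sqrt{r_0}\|v\|_2$. The first of these bounds gives $\|\Gamma v\|_{\max}\le C\lambda_T$. Hence
$$
(c_0/\kappa)\|v\|_2^2\le v^\top\Gamma v\le C\lambda_T\|v\|_2 .
$$
Thresholding at $\beta/2$ therefore recovers $S_i$. Let $\widetilde A$ be least squares on the selected support. Its error in row $i$ is $\widehat\Gamma_{S_iS_i}^{-1}(\widehat S_{12}e_i-\widehat\Gamma a_i)_{S_i}$, which has norm at most $C\lambda_T<\beta$. This proves (i).

For (ii), return any stationary matrix that has the support of $\widetilde A$ and lies within $2C\lambda_T$ of it in $\|\cdot\|_{2,\infty}$. Return zero if there is none. On $\mathcal E$, the matrix $A$ qualifies. The conditions are semialgebraic, so a solution can be found by quantifier elimination. □

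*Proof of Proposition 3.2.* Program (2) is a semidefinite program with a bounded feasible set and the strictly feasible point $\frac32I$. It can be solved to the stated accuracy in polynomial time. Every feasible $\Sigma$ is positive definite and block Toeplitz, so $\widehat A^{\mathrm{tp}}=\Sigma_{21}\Sigma_{11}^{-1}$ is stationary (Whittle, 1963). Completing the square gives
$$
\widetilde B\Sigma\widetilde B^\top=(\widehat A^{\mathrm{tp}}-\widetilde A)\Sigma_{11}(\widehat A^{\mathrm{tp}}-\widetilde A)^\top+\big(\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}\big).
$$
The last term is at least $I_N$. The objective is thus at least $1+c_0\|\widehat A^{\mathrm{tp}}-\widetilde A\|_{2,\infty}^2$.

By Lemma 5.1, the matrix $\Sigma_x$ of the model with coefficients $A$ and innovation variance $I_N$ is feasible. Its objective is at most $1+K_0\|\widetilde A-A\|_\infty^2$, which is at most $1+C\lambda_T^2$ on $\mathcal E$. The triangle inequality concludes the proof. □

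*Proof of Theorem 3.3.* **Proof of point (i).** Let $w_{it}\in\mathbb R^{Np}$ equal $\Gamma_{S_iS_i}^{-1}\boldsymbol Z_{t,S_i}$ on $S_i$ and zero elsewhere. Write
$$
\Delta=\widehat A^{\mathcal O}-A=\Delta'+\Delta'',
$$
where the $i$th row of $\Delta'$ is $T^{-1}\sum_tu_{it}w_{it}^\top$.

The transpose of row $a$ of $\Psi_j\Delta'_\ell\Psi_k$ has the form $T^{-1}\sum_tV_t\boldsymbol u_t$, with $V_t$ determined by the past. Column $i$ of $V_t$ has norm at most $|(\Psi_j)_{ai}|\,\|w_{it}\|_1\kappa\theta^k$. On $\mathcal E$ we have $\sum_t\|w_{it}\|_1^2\le CT$ for all $i$, and hence $\sum_t\|V_t\|_F^2\le CT\theta^{2(j+k)}$.

Apply Lemma 5.2 with $x^2=2v(2\log N+j+k)$, and sum over $a,\ell,j,k$. With probability at least $1-C/N$, the event $\mathcal E$ holds and
$$
\|\Psi_j\Delta'_\ell\Psi_k\|_{2,\infty}\le C\theta^{j+k}\sqrt{\frac{\log N+j+k}{T}}\qquad\text{for all }j,k,\ell . \tag{7}
$$

Taking $j=k=0$ and using sparsity gives $\|\Delta'\|_\infty\le C\lambda_T$. On $S_i$, row $i$ of $\Delta''$ is obtained by applying $\widehat\Gamma_{S_iS_i}^{-1}(\Gamma-\widehat\Gamma)_{S_iS_i}$ to row $i$ of $\Delta'$. Hence $\|\Delta''\|_\infty\le C\lambda_T^2$.

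Let $|z|\le1/\theta'$, and omit the argument $z$. Summing (7) gives $\|\Psi\Delta'\Psi\|_{2,\infty}\le C\lambda_T$, and Assumption 2 gives $\|\Psi\|_{2,\infty}\le C$. Now
$$
(I-\widehat A^{\mathcal O})(\Psi+\Psi\Delta'\Psi)=(I-\Delta\Psi)(I+\Delta'\Psi)=I-U,\qquad U=\Delta''\Psi+\Delta\,\Psi\Delta'\Psi .
$$
Since $\|MM'\|_{2,\infty}\le\|M\|_\infty\|M'\|_{2,\infty}$, we have $\|U\|_{2,\infty}\le C\lambda_T^2$. Under the condition on $T$,
$$
\|U\|_s\le\|U\|_F\le C\sqrt N\lambda_T^2\le\tfrac12 .
$$
Thus $I-\widehat A^{\mathcal O}(z)$ is invertible for $|z|\le1/\theta'$, that is, $\rho(\widehat A^{\mathcal O})<\theta'$. Its inverse is $(\Psi+\Psi\Delta'\Psi)(I-U)^{-1}$, which lies within $C(\lambda_T+\sqrt N\lambda_T^2)$ of $\Psi$ in $\|\cdot\|_{2,\infty}$. Cauchy's estimate gives the bound on the impulse responses.

**Proof of point (ii).** Choose $b$ with $b^{\epsilon/4}\ge4R^4$, and let $L$ be the largest integer with $8b^L\le N$. Take the network of basic modules with all $\xi_\nu=0$. It has at most $8m$ nodes, and we add isolated nodes to reach $N$.

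All transfer functions vanish. Lemma 5.3 gives Assumption 2, and (5) gives $\rho(A)=0$. The degrees are at most $b$ and the weights are fixed, so Assumption 1 holds too.

By Proposition 3.1, $\|\widehat A-A\|_{\max}=o_p(1)$. With probability tending to one, $\widehat W$ has the same support as $W$, each ratio $\widehat W_{ij}/W_{ij}$ lies in $[1/2,2]$, and all $|\widehat\xi_\nu|\le1$. On this event, $H\le C\sqrt m$. A first-return walk of length $2L+6$ must make exactly two turns in one cell. Therefore
$$
\widehat h_{2L+6}\ge4^{-L-1}m^{-1/2}\sum_\nu\widehat\xi_\nu^{\,2}.
$$
If also $\rho(\widehat A)\le2$, Lemma 5.4 and $m\ge N/(8b)$ give, for large $N$,
$$
\frac1m\sum_\nu T\widehat\xi_\nu^{\,2}\le CT\,m^{-1/2+\epsilon/4}\log m\le N^{-\epsilon/2}. \tag{8}
$$

It remains to show that (8) has vanishing probability. Take one module for each $N$, and consider the three equations of its cell. Their scores $T^{-1/2}\sum_tu_{it}\boldsymbol Z_{t,S_i}$ form a martingale array with bounded fourth moments. Its conditional covariance is block diagonal, with blocks $\widehat\Gamma_{S_iS_i}=\Gamma_{S_iS_i}+o_p(1)$. The eigenvalues of $\Gamma_{S_iS_i}$ lie in a fixed compact subset of $(0,\infty)$.

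The cell parameter has a fixed non-zero gradient at the true weights. By the martingale central limit theorem and the delta method, every subsequence has a further subsequence along which $\sqrt T\,\widehat\xi^{\mathcal O}_\nu$ converges to a non-degenerate normal law. Hence, for any $\delta_N\to0$,
$$
\max_\nu\mathbb P\big(\sqrt T\,|\widehat\xi_\nu^{\mathcal O}|\le2\delta_N\big)\to0 .
$$

Choose $\delta_N\ge1/\log N$ tending to zero so slowly that $\sqrt T\|\widehat A-\widehat A^{\mathcal O}\|_{\max}=o_p(\delta_N)$. By Markov's inequality, with probability tending to one, at least half of the modules have $\sqrt T|\widehat\xi_\nu|\ge\delta_N$. The left side of (8) is then at least $1/(2\log^2N)$, so (8) fails for large $N$. □

*Proof of Theorem 3.4.* We may decrease $\epsilon$ and $\theta$, so assume that they are rational and that $\epsilon\le1/8$. Put $\delta=\epsilon/16$ and $k=\lceil2/\delta\rceil$, and fix an integer $b$ with $b^\delta\ge R^2$.

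Given a formula, let Lemma 5.5 produce a graph with $n=2^q$ and a value $\gamma$. By adding isolated vertices, we may assume that $n$ exceeds any fixed constant. Set
$$
L=4q,\qquad m=b^L,\qquad\eta=m^{-1/8+\delta}.
$$
Then $m$ is polynomial in $n$, and $n\le m^\delta$.

**Step 1. Construction of the modules.** A binary tree of depth $q$ with weights $1$ leads from the input to $n$ left ports. A binary tree of depth $q$ with weights $1/2$ leads from $n$ right ports to the output. Each left port $u$ has an arc of weight $1$ to its own cell, with parameter $\xi_u$. Each right port $v$ receives an arc of weight $1$ from its own cell, with parameter $\xi'_v$.

A *link* of length $\ell$ and weight $\omega$ is a path of $\ell$ arcs through new nodes, whose weights have modulus $|\omega|^{1/\ell}$ and product $\omega$. For an edge $e=(u,v)$, define
$$
Q_e(\zeta)=2+2\eta^2\zeta^2+2\eta^4\zeta^4+J_e\zeta^5+(2J_e+\gamma)\eta^2\zeta^7+(3J_e+2\gamma)\eta^4\zeta^9=\sum_jQ_{e,j}\zeta^j ,
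$$
and add the following nine links.

| From | To | Length | Weight |
|---|---|---|---|
| left cell $u$ | right port $v$ | $L+1$ | $1$ |
| left port $u$ | right cell $v$ | $L+1$ | $1$ |
| left cell $u$ | right cell $v$ | $L+10$ | $J_e$ |
| left port $u$ | right port $v$ | $L+2+2j$ | $-Q_{e,j}$, for $j=0,2,4,5,7,9$ |

Every walk from input to output uses exactly one link. The transfer function is therefore
$$
t(z)=\frac{z^{2q+L+2}}{n}\sum_{e\in E}\tau_e(z^2),
$$
where
$$
\tau_e(\zeta)=\frac1{1-\xi_u\zeta}+\frac1{1-\xi_v'\zeta}+\frac{J_e\zeta^5}{(1-\xi_u\zeta)(1-\xi_v'\zeta)}-Q_e(\zeta). \tag{9}
$$

Form a network from $m$ such modules. Its number of nodes satisfies $m\le N\le CmnL\le m^{1+\epsilon}$. Consequently,
$$
T\le m^{1/4-12\delta}. \tag{10}
$$
Let $A^0$ be the attached coefficient matrix when all cell parameters are zero. For a vector $\sigma$ of signs, one per cell, let $A^\sigma$ be the matrix with parameters $\eta\sigma_i$. The matrices $A^0$ and $A^\sigma$ have the same support, and $\|A^\sigma-A^0\|_{\max}\le\eta$.

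**Step 2. A satisfiable formula gives models in $\mathcal P_N$.** Suppose that the formula is satisfiable. Choose $\sigma$ by giving each module an independent copy of the pair $(x,y)$ from Lemma 5.5(ii). We check that every realization of $A^\sigma$ belongs to $\mathcal P_N$.

The degrees are bounded in terms of $b$ and $D$. Each link has length at least $L$ and total weight of modulus between $\eta^4\ge b^{-L/2}$ and $5$. So every arc of the network has modulus between $b^{-1/2}$ and $3/2$. This gives Assumption 1 with $\beta=\theta/(2\sqrt b)$.

For Assumption 2 we use Lemma 5.3. Let $|z|\le1/2$, and follow the rows $r_i$ of the module resolvent from input to output. At a node of a binary tree or the interior of a link, $|z|\sum_j|W_{ij}|\le3/4$. Along a whole tree or link, the largest row norm therefore increases by at most $4$. At a right port, the number of incoming arcs is bounded. At a cell,
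$$
(1-\xi z^2)r_i=e_i^\top+z(1+\xi)e_{i'}^\top-ze_{i''}^\top+z\sum_{j\ne i',i''}W_{ij}r_j ,
$$
and the last sum has a bounded number of terms. A path meets at most two cells, one link, one right port and two trees. Hence all rows are bounded in terms of $D$.

Next expand (9) with $\xi_u=\eta x_u$ and $\xi'_v=\eta y_v$. In its three fractions, the term of order $\eta^j$ is
$$
(\eta\zeta)^j\Big(x_u^j+y_v^j+J_e\zeta^5\sum_{i=0}^jx_u^iy_v^{j-i}\Big).
$$
The terms with odd $j$ cancel between the two halves of the graph. For $j=0,2,4$, the inner sum equals $1$, $2+x_uy_v$ and $3+2x_uy_v$ respectively. Since $\mathrm{val}(x,y)=\gamma$, these terms add up to $\sum_eQ_e$. Only the orders $j\ge6$ remain, so
$$
\sqrt m\,|t(z)|\le C\sqrt m\,\eta^6=Cm^{-1/4+6\delta}\le1 .
$$
Lemma 5.3 now applies. The constants $r_0,\beta,\kappa$ do not depend on the formula.

**Step 3. A successful estimate solves the sign problem.** Suppose that
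$$
\mathrm{supp}(\widehat A)\subseteq\mathrm{supp}(A^0),\qquad\|\widehat A-A^0\|_{\max}\le\frac{2c}{\log N},\qquad\rho(\widehat A)\le2 . \tag{11}
$$
We show that, if $c$ is small, the signs of the estimated cell parameters of some module have value less than $\gamma+g$.

Put $L_0=3L+2q+2$. A simple cycle through the root has at most $L_0+18<4L\le4\log N$ arcs. Each arc has relative error at most $2c/(\beta\log N)$. The weight of each such cycle is therefore multiplied by a factor in $[1-c',1+c']$, where $c'\to0$ as $c\to0$. Also, all $|\widehat\xi|\le1$. Thus
$$
\widehat h(z)=\frac{z^{L_0}}{n\sqrt m}\sum_{\nu=1}^m\sum_{e\in E}\widehat\tau_{\nu,e}(z^2).
$$
Here $\widehat\tau_{\nu,e}$ is (9), evaluated at the estimated cell parameters, with each of its nine terms multiplied by such a factor. In particular, $H\le C\sqrt m$.

Let $\Lambda=2+16/g$. For a power series $\tau=\sum_j\tau_j\zeta^j$, define the linear functional
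$$
\mathcal L(\tau)=\Lambda\big(\eta^{-4}\tau_4-2\eta^{-2}\tau_2\big)+\eta^{-2}\tau_7 .
$$
Fix $\nu$ and $e=(u,v)$, and write the two estimated parameters as $\eta X$ and $\eta Y$. Put $P=(X^2-1)^2+(Y^2-1)^2$. Reading the coefficients from (9) gives
$$
\mathcal L(\widehat\tau_{\nu,e})=\Lambda P+J_e(X^2+XY+Y^2-2)-\gamma+\mathrm{err},
$$
where
$$
|\mathrm{err}|\le C(\Lambda c'+\eta^2)(1+X^4+Y^4)
$$
with an absolute constant $C$. The term $\Lambda c'$ accounts for the nine factors. The term $\eta^2$ accounts for the coefficient of $\zeta^7$ in the first two fractions, since $|\eta X|\le1$ implies $\eta^5|X|^7\le\eta^2X^4$.

We have $1+X^4+Y^4\le5+2P$. For small $c$ and large $n$, it follows that $|\mathrm{err}|\le g/4+P$. Moreover, $|X-\mathrm{sgn}X|\le|X^2-1|\le\sqrt P$, and likewise for $Y$. Hence
$$
|X^2+XY+Y^2-2-\mathrm{sgn}X\,\mathrm{sgn}Y|\le4\sqrt P+P .
$$
Since $(\Lambda-2)P-4\sqrt P\ge-4/(\Lambda-2)=-g/4$, we conclude that
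$$
\mathcal L(\widehat\tau_{\nu,e})\ge J_e\,\mathrm{sgn}X\,\mathrm{sgn}Y-\gamma-g/2 .
$$

If the signs of every module had value at least $\gamma+g$, summing over $\nu$ and $e$ would give
$$
\Lambda\big(\eta^{-4}\widehat h_{L_0+8}-2\eta^{-2}\widehat h_{L_0+4}\big)+\eta^{-2}\widehat h_{L_0+14}\ge\frac{g\sqrt m}{2n}.
$$
By Lemma 5.4, the left side is at most $C\eta^{-4}R^{4L}L$. Since $\sqrt m\,\eta^4=m^{4\delta}$ and $n\le m^\delta$, we would obtain $m^{3\delta}\le CLR^{4L}$. This is false for large $L$, because $m^{3\delta}\ge R^{6L}$.

**Step 4. The data can be simulated from the formula alone.** Suppose that the formula is satisfiable, and let $\sigma$ be as in Step 2. We generate, in polynomial time, a sample whose law is within $o(1)$ in total variation of a stationary sample from $A^\sigma$. Put
$$
T'=T+p+\lceil\log^2N\rceil,\qquad\pi=m^{-3\delta},\qquad\mu=m^{-4\delta}.
$$
By (10), $\eta\sqrt{T'}\le2m^{-5\delta}$. The procedure has four stages.

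(a) Reveal each cell independently with probability $\pi$. Abort if some module has more than $k$ revealed cells. This has probability at most $m(2n\pi)^{k+1}=o(1)$. Otherwise, sample the revealed signs by Lemma 5.5(ii). Put $\widetilde\sigma_i=\sigma_i$ for revealed cells and $\widetilde\sigma_i=0$ for the others.

(b) For each cell, draw $\chi_i$ from the law of $|\mathcal N(\mu,1)|$. Abort if some $\chi_i>m^\delta$, which has probability $o(1)$. Otherwise $\tanh(\mu\chi_i)\le\pi$, and we set $G_i=\pm\chi_i$ with a sign of mean $\widetilde\sigma_i\tanh(\mu\chi_i)/\pi$. Given $\sigma$ and $\chi_i$, this sign has mean $\sigma_i\tanh(\mu\chi_i)$. That is the conditional mean of the sign of $\mathcal N(\mu\sigma_i,1)$ given its modulus. Apart from aborts, the $G_i$ are thus independent $\mathcal N(\mu\sigma_i,1)$ variables given $\sigma$.

(c) Draw independent standard normal variables $\varepsilon_{it}$ for $t\le T'$, with time averages $\bar\varepsilon_i$. Put $G_{it}=G_i/\sqrt{T'}+\varepsilon_{it}-\bar\varepsilon_i$. Given $\sigma$, these are independent $\mathcal N(\mu\sigma_i/\sqrt{T'},1)$ variables.

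(d) Run the VAR for $T'$ steps from zero. The only unknown coefficients occur in the equations of the main nodes of the cells. Beyond the known terms from $A^0$, equation $i$ requires
$$
\tfrac\theta2\eta\sigma_iY_{i',t-1}+u_{it}.
$$
Put $\varphi_{it}=\theta\eta\sqrt{T'}\,Y_{i',t-1}/(2\mu)$, and abort if $|\varphi_{it}|>1/2$. Otherwise use
$$
\varphi_{it}G_{it}+\sqrt{1-\varphi_{it}^2}\;\varepsilon'_{it},
$$
with a new standard normal $\varepsilon'_{it}$. Given $\sigma$ and the past of the process, this has exactly the required law. Return the last $T+p$ observations.

To account for the aborts, compare with an ideal procedure that knows $\sigma$. It ignores the abort in (a), and it draws from the exact conditional law whenever (b) or (d) would abort. Given $\sigma$, its path is exactly the VAR with coefficients $A^\sigma$ started at zero. The two procedures can be coupled to agree unless an abort occurs.

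By Step 2, each coordinate of the ideal path is, given $\sigma$, a centered Gaussian variable with bounded variance. An abort in (d) requires some coordinate to exceed $m^\delta/2$ in modulus, so it has probability $o(1)$.

After $B=\lceil\log^2N\rceil$ steps, the variance $\Gamma_B$ of the ideal path satisfies $I\preceq\Gamma_B\preceq\Gamma_\infty$ and $\mathrm{tr}(\Gamma_\infty-\Gamma_B)\le CN\theta^{2B}=o(1)$. By Pinsker's inequality and the Markov property, the returned observations are within $o(1)$ in total variation of a stationary sample, uniformly in $\sigma$.

The procedure can be run in finite precision. It uses polynomially many draws and elementary operations. Outside an event of probability $o(1)$, each time step multiplies numerical errors by at most a polynomial in $N$. Polynomially many digits thus make all errors exponentially smaller than the precision read by the estimator. A random choice or a rounded observation can then change only if a variable with bounded density lies that close to a threshold. This has probability $o(1)$.

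**Step 5. Conclusion.** Given a formula, run Step 4, and reject if it aborts. Otherwise apply the estimator to the simulated sample and to $\mathrm{supp}(A^0)$. Compute the signs of the estimated cell parameters. Accept if the signs of some module have value less than $\gamma+g$. The running time is polynomial in the size of the formula.

If the formula is far from satisfiable, the algorithm never accepts, by Lemma 5.5(i). If it is satisfiable, Step 2 and (3) show that (11) holds with probability at least $1/2$ under a stationary sample from $A^\sigma$, because $\eta\le c/\log N$. The event (11) does not involve $\sigma$. By Step 4, it has probability at least $1/2-o(1)$ under the simulated sample, and by Step 3 the algorithm then accepts. An NP-hard problem is thus solved in randomized polynomial time with one-sided error, so NP = RP. □
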